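# The sharp threshold for path consistency in well-conditioned linear regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A solution path is consistent in variable selection if one of its estimates identifies the important variables. We determine how large the non-zero coefficients must be for this to be possible. The setting is Gaussian linear regression with known error variance, a fixed design with $p\le n$, and at most $s$ important variables in arbitrary positions, where $s\to\infty$. For every standardized design with bounded condition number we give an explicit threshold, exact to first order. Below it, no path of polynomially many models is uniformly consistent. Above it, a polynomial time algorithm selects the true model with probability tending to 1. When $s$ is proportional to $p$, the same conclusions need only a lower bound on the smallest eigenvalue. The non-negative garrotte started from least squares can need an arbitrarily large multiple of the threshold to recover the signs.

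*Keywords*: Exact support recovery; Minimax threshold; Non-negative garrotte; Path consistency; Variable selection

## 1. Introduction

We observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n), \tag{1}$$
where $X=(X_1,\dots,X_p)$ is a fixed matrix of rank $p$ with columns of unit length. If the predictors have unit sample variance and the errors have known variance $\sigma^2$, the thresholds below should be multiplied by $\sigma/\sqrt n$. Write $\Sigma=X'X$ and $L=\log p$. The aim is to find $S=\{j:\beta_j\ne0\}$.

Yuan and Lin (2007) separated this task from the choice of a tuning parameter by asking whether a solution path contains a correct estimate at all. For the lasso this requires a restriction on the correlations; see also Zhao and Yu (2006) and Zou (2006). For the non-negative garrotte of Breiman (1995), Yuan and Lin needed only a consistent initial estimate and a lower bound on the smallest eigenvalue of $\Sigma$. They also asked whether variable selection must be paid for in accuracy of estimation.

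In that theory the non-zero coefficients eventually dwarf their standard errors, and so it cannot tell a good second stage from simple thresholding of the initial estimate. The question that it leaves open is quantitative. For a given design, how small can the coefficients be before every path fails, and can a feasible procedure reach this limit?

For orthogonal designs the limit is $\sqrt{2\log p}+\sqrt{2\log s}$ to first order (Butucea *et al.*, 2018). For Gaussian random designs there are results up to constant factors (Wainwright, 2009; Ndaoud and Tsybakov, 2020; Gao and Aragam, 2025). With independent Gaussian entries, sharp constants are attained efficiently in a sparse regime (Roy *et al.*, 2022) and for binary coefficients with a square design (Papailiopoulos, 2026).

The closest results for correlated designs are those of Ji and Jin (2012), Jin *et al.* (2014) and Ke *et al.* (2014); see also Ke and Wang (2022). They give optimal Hamming rates, and they allow $p>n$. They assume that the important variables are rare and randomly placed, and that $\Sigma$ is sparse or can be made sparse by a filter. Together these assumptions split the problem into many small ones.

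We make neither assumption. The support is arbitrary and may be dense. A variable may be weakly correlated with all the others, so that the combined effect of these correlations far exceeds its own signal. We show that, when $s\to\infty$ and the condition number is bounded, there is nevertheless a sharp minimax threshold with a simple formula, and that it is attained in polynomial time. When $s$ is proportional to $p$, the eigenvalue condition of Yuan and Lin suffices. Above the threshold our final estimate equals least squares on the true model with probability tending to 1.

Section 2 states the results and Section 3 describes the algorithm. Section 4 evaluates the threshold in three examples and Section 5 concludes. The proofs are in Appendix A.

## 2. Path consistency

Let $\Theta(s,\tau)$ be the set of $\beta$ with $|S|\le s$ and $|\beta_j|\ge\tau$ for all $j\in S$. We consider sequences of problems with $s\le p$ and $s\to\infty$ that satisfy one of the following conditions, for a constant $\kappa\ge1$.

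*Condition A.* All eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

*Condition B.* The smallest eigenvalue of $\Sigma$ is at least $1/\kappa$, and $s\ge p/\kappa$.

Condition B allows eigenvalues of order $p$, as in equicorrelated and factor designs.

### 2.1. The threshold

Let $v_j(V)$ be the variance of the least squares estimate of $\beta_j$ in the model $V\cup\{j\}$. It increases with $V$ and lies in $[1,\kappa]$. Let $v_{(k)}(V)$ be the $k$th largest of the $v_j(V)$, $j\in V$, and put
$$\tau_1=\max_{|V|\le s}\ \max_{1\le k\le|V|}\sqrt{8\,v_{(k)}(V)\log k}. \tag{2}$$
This is the signal that is needed to tell zero from non-zero coefficients inside a given model of size $s$.

Next let
$$d_j=\min\{\|X\Delta\|:\ \Delta_j\neq0,\ \text{and }|\Delta_i|\ge1\text{ whenever }\Delta_i\ne0\}.$$
Thus $\tau d_j$ is the length of the faintest admissible signal that involves variable $j$. We have $\kappa^{-1/2}\le d_j\le1$. A minimizer $\Delta^j$ satisfies $\|\Delta^j\|_1\le\|\Delta^j\|^2\le\kappa$, so it has at most $\kappa$ non-zero entries. With $d_{(1)}\le\dots\le d_{(p)}$, put
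$$\tau_2=\max_{1\le k\le p}\frac{\sqrt{2\log k}+\sqrt{2\log\min(k,s)}}{d_{(k)}}. \tag{3}$$
This is the signal that is needed to locate small groups of variables whose effects partly cancel. The threshold is
$$\tau^*=\max(\tau_1,\tau_2),$$
and it satisfies $\sqrt{2L}\le\tau^*\le\sqrt{8\kappa L}$.

### 2.2. Below the threshold

**Theorem 1.** Assume condition A or B, with $s\to\infty$. Fix $\alpha\in(0,1)$ and $q>0$, and let $0<\tau\le(1-\alpha)\tau^*$. For any procedure, possibly randomized, that outputs a collection $\mathcal P$ of at most $p^q$ models,
$$\inf_{\beta\in\Theta(s,\tau)}P_\beta(S\in\mathcal P)\to0 .$$

No restriction is placed on computation, and the procedure may know $s$ and $\tau$.

### 2.3. Above the threshold

**Theorem 2.** Assume condition A or B, with $s\to\infty$. Fix $\alpha\in(0,1)$ and let $\tau\ge(1+\alpha)\tau^*$. The algorithm of Section 3, with input $\tau$ and constants depending only on $\kappa$ and $\alpha$, runs in polynomial time and returns a set $\hat S$ with
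$$\inf_{\beta\in\Theta(s,\tau)}P_\beta(\hat S=S)\to1 .$$

The algorithm uses neither $s$ nor $\tau^*$. If $\tau$ is unknown, run it with $\alpha/2$ in place of $\alpha$ for each integer input between 1 and $6\sqrt{\kappa L}$. For large $p$ one of these inputs lies between $(1+\alpha/2)\tau^*$ and $\tau$. We therefore obtain a consistent path of only $O(\sqrt L)$ models.

Under condition A or B, then, three problems have the same first-order minimax threshold: covering the true model with a path of polynomial size, selecting it with unlimited computation, and selecting it in polynomial time.

## 3. Algorithm

The variances in expression (2) belong to models of size $s$. They can be much smaller than those of the full least squares estimate, which is therefore too noisy to make the final decision. It can still supply a pilot model that is wrong about only a small random fraction of the variables. The difficulty lies in the important variables that the pilot misses. There may be a power of $p$ of them, and their weak correlations can add up to a large bias.

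We remove this bias iteratively. Several ingredients are borrowed: splitting the data by adding noise (see Rasines and Young (2023)), debiased estimates (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), the minimax concave penalty (Zhang, 2010), and $\chi^2$-tests on small connected sets of strongly correlated variables (Jin *et al.*, 2014).

Let $a_j(V)$ be the shortest vector $a$ with $X_j'a=1$ and $X_i'a=0$ for $i\in V\setminus\{j\}$. Then $a_j(V)'Y$ is the least squares estimate of $\beta_j$ in the model $V\cup\{j\}$, and $\|a_j(V)\|^2=v_j(V)$.

### 3.1. Algorithm: repeated debiasing

Replace $\tau$ by $\min(\tau,6\sqrt{\kappa L})$, which preserves the hypothesis of theorem 2. Put $\delta=\alpha/(10\sqrt\kappa)$, $D=\lceil8\kappa\rceil$ and $\lambda=\tau/(8\kappa)$. The small constants $\eta$ and $\gamma$ are chosen in Appendix A.4.

*Step 1*: draw $\zeta\sim\mathcal N(0,I_n)$ and put $Y_1=Y+\eta\zeta$. The full least squares estimate computed from $Y-\zeta/\eta$ is independent of $Y_1$, and its covariance is at most $\nu I$, where $\nu=\kappa(1+\eta^{-2})$. Add independent Gaussian noise to it to obtain $z\sim\mathcal N(\beta,\nu I)$. Add and subtract a further $\mathcal N(0,\nu I)$ vector to obtain independent $z^{(1)},z^{(2)}\sim\mathcal N(\beta,2\nu I)$.

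*Step 2*: let $R$ be empty under condition A, and the set given by lemma 2 in Appendix A.3 under condition B. Form the pilot models
$$U_1=R\cup\{j:|z^{(1)}_j|\ge\tau/2\},\qquad U=U_1\cup\{j:|z^{(2)}_j|\ge\tau/2\}.$$

*Step 3*: for each $j\notin U_1$, start from $N=\emptyset$. While some $i\ne j$ satisfies
$$\{X_i'a_j(U_1\cup N)\}^2>\gamma/(|N|+1),$$
add the first such $i$ to $N$. Call the final set $N_j$ and put $a_j=a_j(U_1\cup N_j)$. The debiased estimate at a vector $b$ is
$$\tilde\beta_j(b)=b_j+a_j'(Y_1-Xb).$$

*Step 4*: define which variables are *flagged* at $b$. Under condition B all are flagged. Under condition A, join $i$ and $j$ in a graph if $|\Sigma_{ij}|\ge\gamma$. Write $\Sigma=G+W$, where $W$ holds the entries smaller than $\gamma$ in absolute value. Call $i$ *crowded* if $\sum_{l\in U_1}W_{il}^2\ge\gamma$. Let $\mathcal V$ be the family of connected sets of size at most $D$. Rank the variables by increasing $d_j$, and let $k(V)$ be the largest rank in $V$. Flag every member of $V\in\mathcal V$ if at least one of the following holds:

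(a) $V$ contains a crowded variable;

(b) the full least squares estimate from $Y$ satisfies $\|\hat\beta^{\rm LS}_V\|\ge2\sqrt{\kappa L}$;

(c) $Z_V(b)=\|\Sigma_{VV}^{-1/2}(X'Y_1-Wb)_V\|$ is at least $\sqrt{2\log k(V)}+5\delta\sqrt L$.

*Step 5*: start from $T=\emptyset$ and repeat the following two operations $\lceil\log_2p\rceil+1$ times. First, let $b$ minimize
$$Q(b)=\tfrac12\|Y_1-Xb\|^2+\sum_{j\notin U}{\rm pen}(b_j),\qquad {\rm pen}(t)=\int_0^{|t|}\Big(\lambda-\frac{x}{2\kappa}\Big)_+dx,$$
over vectors supported on $U\cup T$. Second, set
$$T=\{j\notin U:\ j\text{ is flagged at }b\text{ and }|\tilde\beta_j(b)|\ge\tau/2\}.$$

*Step 6*: with the last $b$, return $\hat S=\{j:\ j\text{ is flagged at }b\text{ and }|b_j|\ge\tau/2\}$, and refit least squares on $\hat S$ using $Y$.

The function ${\rm pen}(t)+t^2/(4\kappa)$ is convex and piecewise quadratic, so each fit in step 5 is a strongly convex quadratic programme. The sets $N_j$ have bounded size, $\mathcal V$ has $O(p)$ members, and the $d_j$ can be found by enumerating sets of size at most $\kappa$. The running time is therefore polynomial for fixed $\kappa$ and $\alpha$.

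### 3.2. Why the iteration converges

Every round must use nearly all the information in the data, so the errors of one round are not independent of the next. The following lemma overcomes this by treating all error vectors at once. Acting through weak correlations, an error of size $k$ may disturb many variables, but it disturbs fewer than $k$ members of a thin random set.

**Lemma 1.** For all $c\in(0,1]$ and $t>0$ there is an $\omega>0$ with the following property. For each $j\le p$ let $\mathcal R_j$ be a finite set of vectors in $\mathbb R^p$ with entries at most $\omega$ in absolute value. Suppose that, for a constant $\Lambda$,
$$\sum_j\sum_{x\in\mathcal R_j}(x'u)^2\le\Lambda\|u\|^2\quad\text{for all }u. \tag{4}$$
Let $B$ be a random set with $P(J\subset B)\le p^{-c|J|}$ for every $J$. Then, with probability tending to 1, the following holds for all integers $k\ge1$ and all $w$ with $\|w\|_1\le k$ and $\|w\|^2\le k$: fewer than $k$ indices $j\in B$ have $|x'w|\ge t$ for some $x\in\mathcal R_j$.

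It matters that $\omega$ does not depend on $\Lambda$. We take $B$ to consist of the important variables missed by the pilot and the unimportant variables with unusually large noise. Because of the penalty in step 5, the error of the fit is controlled by the mistakes inside $B$ alone. Lemma 1 then halves the number of these mistakes in each round.

## 4. Examples

### 4.1. Example 1: weak correlations

Suppose that condition A holds and $s\max_{i\ne j}\Sigma_{ij}^2\to0$. Then $d_j=1$ for large $p$, and $v_j(V)\le(1-\kappa s\max_{i\neq j}\Sigma_{ij}^2)^{-1}$ for $|V|\le s$. Hence $\tau^*\sim\sqrt{2\log p}+\sqrt{2\log s}$, as for an orthogonal design, whatever the value of $\kappa$.

### 4.2. Example 2: correlated pairs

Let $\Sigma$ be block diagonal, with $2\times2$ blocks of correlation $\rho$. Then
$$\tau^*\sim\max\left\{\sqrt{\frac{8\log s}{1-\rho^2}},\ \frac{\sqrt{2\log p}+\sqrt{2\log s}}{\min(1,\sqrt{2-2|\rho|})}\right\}.$$
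For $\rho=\frac12$ the first term dominates when $\log s\sim\log p$, and the second when $\log s=o(\log p)$. Both parts of the threshold are needed.

### 4.3. Example 3: the non-negative garrotte

Let $p/2$ be a power of 2, let $O$ be an orthogonal matrix with entries $\pm(p/2)^{-1/2}$, and take
$$\Sigma=\begin{pmatrix}I&\rho O\\ \rho O'&I\end{pmatrix},\qquad s=\lfloor\sqrt p\rfloor,$$
with $\rho\in(0,1)$ fixed. By example 1, $\tau^*\sim(1+\sqrt2)\sqrt L$.

Set $s$ of the first $p/2$ coefficients equal to $\tau$ and all others to 0. The full least squares errors of these $s$ coefficients are independent with variance $1/(1-\rho^2)$. If
$$\tau\le(1-\alpha)\sqrt{L/(1-\rho^2)},$$
one of them has a negative estimate with probability tending to 1. The garrotte multiplies the estimates by non-negative factors, so no point on its path has the signs of $\beta$. The ratio of this bound to $\tau^*$ is unbounded as $\rho\to1$.

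## 5. Conclusion

For well-conditioned designs with $s\to\infty$, and for non-degenerate designs with proportional sparsity, we have found the first-order minimax threshold for path consistency and attained it in polynomial time. A crude initial estimate turns out to be enough, provided that the second stage can restore the variables that it misses.

The results assume $p\le n$ and Gaussian errors of known variance. They are asymptotic, and the constants in the proof are too conservative to guide practice. We do not know the threshold when $s=o(p)$ and the largest eigenvalue is unbounded.

## Appendix A

Throughout, $P_V$ is the projection on the span of $X_V$, $\bar\Phi$ is the upper normal tail, and 'with high probability' means with probability tending to 1.

### A.1. Proof of theorem 1

We use the paving theorem of Marcus *et al.* (2015). For every $e>0$ there is an integer $r$ such that the index set of any real symmetric matrix $M$ with zero diagonal can be split into $r$ parts, each giving a principal submatrix of norm at most $e\|M\|$.

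*A sequence problem.* Let $c>0$ be fixed, $p^c\le k'\le p$, $m\le k'/2$ and $m\to\infty$. Suppose that
$$0<\xi\le\sqrt{2\log k'}+\sqrt{2\log m}-c\sqrt L. \tag{5}$$
Let $\theta$ be uniform on the vectors in $\{0,1\}^{k'}$ with $m$ ones, and observe $\mathcal N(\xi\theta,I)$. We claim that any list of $p^q$ vectors contains $\theta$ with probability $o(1)$. The same then holds for any covariance that is at least $I$, since the extra noise can be simulated.

Put $u=c\sqrt L/2$ and $x=\sqrt{2\log k'}-u$. The normal tail bound gives, for $1\le N\le p$ and a constant $c_1>0$,
$$N\bar\Phi(\sqrt{2\log N}-u)\ge\min\{N/2,\ c_1L^{-1/2}e^{u^2/2}\}.$$
Also $\xi-x\le\sqrt{2\log m}-u$. So there is a $c_2>0$ such that, for any fixed $l$, with high probability at least $p^{c_2}$ coordinates with $\theta_j=0$ exceed $x$ and at least $l$ coordinates with $\theta_j=1$ fall below $x$.

Exchanging $l$ of each kind increases the posterior probability. If $l>q/c_2$, more than $p^q$ vectors therefore outrank $\theta$. The best list consists of the vectors of highest posterior probability, and the claim follows.

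*Reduction to two cases.* Under condition B, $\tau_2\le\tau_1+O(1)$. To see this, let $k$ attain the maximum in (3). Let $V$ be the union of the supports of $\Delta^j$ over the $\min(k,\lfloor s/\kappa\rfloor)$ variables with smallest $d_j$. Then $|V|\le s$ and each of these variables has $v_j(V)\ge d_j^{-2}$. Their number is at least a constant multiple of $k$, which gives the inequality.

Passing to subsequences, it suffices to treat the case $\tau_1\sim\tau^*$, and the case $\tau_2=\tau^*$ under condition A. In each case the maximizing $k$ is at least a fixed positive power of $p$, because $\tau^*\ge\sqrt{2L}$.

*Case $\tau_1\sim\tau^*$.* Let $V$ and $k$ attain (2). Put $v=v_{(k)}(V)$ and $\Omega=\Sigma_{VV}^{-1}$. Apply the paving theorem to the off-diagonal part of $\Omega$ on the $k$ indices of largest variance. This gives $J\subset V$ with $k'=|J|\ge k/r$ and $\Omega_{JJ}\succeq(1-\alpha)vI$.

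Take $\beta_J=\tau\theta$ with $m=\lfloor k'/2\rfloor$. Let the coefficients on $V\setminus J$ be independent $\mathcal N(0,M^2)$, and let the rest be 0. Choose $M=M_p$ so large that $\beta\in\Theta(s,\tau)$ with high probability.

The least squares estimate $\hat\beta$ in the model $V$ is sufficient. Enlarging $M$ if necessary, the law of $(\theta,\hat\beta_J,\hat\beta_{V\setminus J})$ is within total variation $o(1)$ of that of $(\theta,\hat\beta_J,\beta_{V\setminus J})$. In the latter, the last component is independent of the first two. We are thus in the sequence problem, with
$$\xi=\tau/\sqrt{(1-\alpha)v}\le\{1+o(1)\}\sqrt{1-\alpha}\sqrt{8\log k},$$
and (5) holds.

*Case $\tau_2=\tau^*$ under condition A.* Let $k$ attain (3) and put $d=d_{(k)}$. Join $i$ and $l$ if $|\Sigma_{il}|\ge1/(4\kappa^3)$. This graph has bounded degree.

The support of $\Delta^j$ is connected in this graph. Otherwise, deleting the components that do not contain $j$ would reduce $\|X\Delta^j\|^2$ by at least $1/\kappa-2\kappa^2/(4\kappa^3)>0$. Hence, among the $k$ variables with smallest $d_j$, a fixed fraction have vectors $\Delta^j$ with pairwise disjoint supports.

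The Gram matrix of the corresponding $X\Delta^j$ has norm at most $\kappa^2$ and diagonal at most $d^2$. By the paving theorem there is a subfamily, of size $k'$ at least a constant multiple of $k$, whose Gram matrix satisfies $\Gamma\preceq(1+\alpha)d^2I$.

Take $\beta=\tau\sum_j\theta_j\Delta^j$ over this subfamily, with $m=\lfloor\min(k'/2,s/\kappa)\rfloor$. Then $\beta\in\Theta(s,\tau)$, and its support determines $\theta$. A sufficient statistic has law $\mathcal N(\tau\theta,\Gamma^{-1})$. We are again in the sequence problem, with
$$\xi=\tau d\sqrt{1+\alpha}\le(1-\alpha/2)\{\sqrt{2\log k}+\sqrt{2\log\min(k,s)}\},$$
and (5) holds. This completes the proof.

### A.2. Proof of lemma 1

Put $\theta=c/4096$ and $\omega=\theta t$. Suppose that the conclusion fails for some $k$ and $w$. Choose $k$ offending indices $j\in B$, and for each a vector $x\in\mathcal R_j$ with $|x'w|\ge t$.

We compress $w$ by random rounding, as in Maurey's method (Pisier, 1981). We then count the compressed vectors, in the spirit of the container method (Balogh *et al.*, 2015; Saxton and Thomason, 2015).

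Round the coordinates of $\theta w$ independently and without bias to adjacent integers, obtaining $u$. Then
$$E\|u\|^2\le\theta^2\|w\|^2+\theta\|w\|_1\le2\theta k.$$
For a chosen $x$, let $Z=x'u$ have mean $e$ and variance $v$. We have $|e|\ge\omega$, and $Z-e$ is a sum of independent centred terms bounded by $\omega$. Thus $|E(Z-e)^3|\le\omega v$ and $E(Z-e)^4\le3v^2+\omega^2v$, so
$$EZ^4\le e^4+11e^2v+3v^2\le6(EZ^2)^2.$$
The Paley–Zygmund inequality gives $P(|Z|\ge\omega/2)\ge3/32$.

Let $\mathcal C(u)$ be the set of all $j$ with $|x'u|\ge\omega/2$ for some $x\in\mathcal R_j$. Let $n(u)\le k$ be the number of chosen indices in $\mathcal C(u)$. Then
$$E\{n(u)-\|u\|^2/(32\theta)\}\ge k/32.$$
So some integer vector $u$ satisfies
$$\|u\|^2\le32\theta k,\qquad |B\cap\mathcal C(u)|\ge k/32. \tag{6}$$

Since $\|u\|_1\le\|u\|^2$, at most $(2p+1)^{32\theta k}$ integer vectors satisfy the first inequality. For each of them, (4) gives $|\mathcal C(u)|\le4\Lambda\|u\|^2/\omega^2=O(k)$. The second inequality therefore has probability at most $2^{O(k)}p^{-ck/32}$.

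For large $p$, the probability that (6) has a solution is thus at most $p^{-ck/64}$ for every $k$. Summing over $k\ge1$ proves the lemma, with a bound that depends only on $c$, $t$, $\Lambda$ and $p$.

### A.3. Auxiliary lemmas

**Lemma 2.** Under condition B, for any $\eta>0$ one can compute in polynomial time a set $R$ with $|R|\le\eta p/\kappa\le\eta s$ and $\|X'(I-P_R)X\|\le\mu$, where $\mu$ depends only on $\kappa$ and $\eta$.

*Proof.* We use the deterministic row selection theorem of Cohen *et al.* (2016). If $\|M\|\le1$ and $\|M\|_F^2\le k$, one can compute in polynomial time a diagonal matrix $E$ with $O(k)$ non-zero entries such that $\|M'E^2M-M'M\|\le\frac12$.

Apply this to $M=X'(XX'+\mu I)^{-1/2}$, for which $\|M\|_F^2\le p/\mu$. Let $R$ be the set of selected rows, with $\mu$ large enough that $|R|\le\eta p/\kappa$. For $u\perp X_R$, evaluate the quadratic forms at $(XX'+\mu I)^{1/2}u$. This gives $\|X'u\|^2\le\frac12(\|X'u\|^2+\mu\|u\|^2)$, that is, $\|X'u\|^2\le\mu\|u\|^2$. ∎

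Under condition A the same conclusion holds with $R=\emptyset$ and $\mu=\kappa$.

**Lemma 3.** Fix $a\in(0,1]$ and an integer $l\ge0$. Let $E$ contain each index independently with probability at most $p^{-a}$. Consider at most $p^{l+1}$ fixed vectors of norm $O(1)$. With high probability, the restriction of each of them to $E$ has norm $o(1)$ after at most $6(l+1)/a$ entries are deleted.

*Proof.* Such a vector $x$ has $O(p^{a/2})$ entries larger than $p^{-a/4}$ in absolute value. For large $p$, the probability that $E$ contains $m$ of them is at most $p^{-am/3}$. This is at most $p^{-l-2}$ for $m=\lceil3(l+2)/a\rceil$.

Let $Z$ be the sum of $p^{a/2}x_i^2$ over the remaining entries in $E$. Its terms are independent and at most 1, and $EZ=o(1)$. Hence $Ee^Z\le2$ and $P\{Z\ge(l+2)L\}\le2p^{-l-2}$. A union bound finishes the proof. ∎

**Lemma 4.** Let $|S|\le s$ and $|R|\le\eta s$, where $\eta\le\frac14$ is fixed. Let $K$ have $O(s)$ elements, and let the sets $\bar N_j$, $j\in K$, have size $O(1)$. If $\bar v_{(k)}$ is the $k$th largest of the numbers $\bar v_j=v_j(S\cup R\cup\bar N_j)$, $j\in K$, then uniformly in $k$
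$$8\bar v_{(k)}\log k\le\tau_1^2+64\kappa^2\eta L+O(1).$$

*Proof.* Among the $k$ indices with largest $\bar v_j$, choose a set $J$ such that $J$ and the sets $\bar N_j$, $j\in J$, together have at most $\eta s$ elements. Since $k=O(s)$ and $s\to\infty$, we can take $|J|$ to be at least a constant multiple of $k$. Let $V$ be the union of these sets with $S\cup R$. Then $|V|\le s+2\eta s$, and $v_j(V)\ge\bar v_{(k)}$ for $j\in J$.

While $|V|>s$, put $\Omega=\Sigma_{VV}^{-1}$ and delete the $i\in V\setminus J$ that minimizes $\sum_{j\in J}\Omega_{ji}^2$. This minimum is at most $2\kappa^2|J|/s$. The deletion lowers $v_j(V)$ by $\Omega_{ji}^2/\Omega_{ii}\le\Omega_{ji}^2$.

The total loss over $J$ is at most $4\kappa^2\eta|J|$, so at least half of the indices in $J$ lose at most $8\kappa^2\eta$. By (2),
$$\tau_1^2\ge8(\bar v_{(k)}-8\kappa^2\eta)\log\lceil|J|/2\rceil,$$
which gives the result. ∎

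### A.4. Proof of theorem 2

Fix any sequence $\beta\in\Theta(s,\tau)$. We choose $\eta$ small in terms of $\kappa$ and $\alpha$, and then $\gamma$ small in terms of all three. Constants $C$ and $c$ may depend on $\kappa$, $\alpha$ and $\eta$, but not on $\gamma$. The symbols $O$ and $o$ may depend on $\gamma$. Note that
$$\tau^*+14\delta\sqrt{\kappa L}\le\tau\le6\sqrt{\kappa L}. \tag{7}$$

Write $\varepsilon_1=Y_1-X\beta\sim\mathcal N(0,\sigma_1^2I)$, where $\sigma_1^2=1+\eta^2$. This vector is independent of $z^{(1)}$ and $z^{(2)}$. Put
$$A_1=S\setminus U_1,\qquad A=S\setminus U,\qquad F=U\setminus(S\cup R),\qquad S^+=S\cup R\cup F.$$
For large $p$, each of $A_1$ and $F$ contains indices independently with probability at most $p^{-a}$, where $a=1/(9\nu)$.

Let $\mathcal F$ be the $\sigma$-field generated by $z^{(1)}$ and $z^{(2)}_{S^c}$. The set $S^+$, the vectors $a_j$ and the set of crowded variables are $\mathcal F$-measurable. Given $\mathcal F$, the set $A$ still contains indices independently with probability at most $p^{-a}$. This is the reason for having two pilots.

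Let $b^*$ be the least squares estimate from $Y_1$ in the model $S^+$. We show that the algorithm decides correctly at $b^*$, and that step 5 reaches $b^*$.

*Part 1: the vectors $a_j$.* Suppose that $V\supset R$ and that $J$ is disjoint from $V\cup\{j\}$. Put $x=X_J'a_j(V)$ and $\Gamma=X_J'(I-P_{V\cup\{j\}})X_J$. Let $\Omega$ be the inverse Gram matrix of the model $V\cup J\cup\{j\}$. Block inversion gives
$$v_j(V\cup J)-v_j(V)=x'\Gamma^{-1}x=-x'\Omega_{Jj},\qquad \kappa^{-1}I\preceq\Gamma\preceq\mu I. \tag{8}$$
In particular $\|x\|^2\le\mu\kappa$. If $|J|=1$ then $\Gamma\le1$. Each addition in step 3 therefore raises $v_j$ by more than $\gamma/(|N|+1)$. Since $v_j\le\kappa$, we have $|N_j|\le e^{\kappa/\gamma}$.

For $j\notin U_1$ put $x^j=X'a_j-e_j$, where $e_j$ is the $j$th coordinate vector. Then
$$\tilde\beta_j(b)=\beta_j+a_j'\varepsilon_1-(x^j)'(b-\beta). \tag{9}$$
The vector $x^j$ vanishes on $U_1\cup N_j\cup\{j\}$, and its squared entries are at most $\gamma/(|N_j|+1)$.

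We first bound $x^j$ on $A_1$. Condition on $S\cup U_1$, which is independent of $A_1$. Apply lemma 3 to the $j$th columns of the inverse Gram matrices of the models $S\cup U_1\cup N\cup\{j\}$, over all $j$ and all $N$ of size $l$, for each $l\le e^{\kappa/\gamma}$. Now use (8) with $V=U_1\cup N_j$, $J=A_1\setminus(N_j\cup\{j\})$ and $l=|N_j|$. With high probability, for all $j\notin U_1$,
$$\mu^{-1}\|x^j_{A_1}\|^2\le\sqrt{\frac{\gamma}{l+1}}\;\kappa\sqrt{\frac{6(l+1)}a}+o(1)\le C\sqrt\gamma .$$
Lemma 3, applied to $F\setminus U_1$ given $z^{(1)}$, also gives $\|x^j_F\|^2\le C\gamma$. Hence
$$\|x^j\|_\infty+\|x^j_{S^+}\|\le C\gamma^{1/4}. \tag{10}$$

Next we remove $F$ from the variances. For every $j$, run the selection of step 3 with $S\cup R$ in place of $U_1$. Start it from $N=N_j$, or from $N=\emptyset$ if $j\in U_1$. It stops at a set $\bar N_j$ of size at most $(|N|+1)e^{\kappa/\gamma}=O(1)$, where $N$ is the starting set.Apply lemma 3 to $F$ and the deterministic vectors $X'a_j(S\cup R\cup N)-e_j$, over all $j$ and all $N$ of each bounded size. For $N=\bar N_j$, the stopping rule shows that the restriction to $F$ has squared norm at most $C\gamma$. By (8), with $\bar v_j=v_j(S\cup R\cup\bar N_j)$,
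$$v_j(S^+\cup\bar N_j)\le\bar v_j+C\gamma . \tag{11}$$
The left-hand side bounds both $v_j(S^+)$ and, for $j\notin U_1$, $\|a_j\|^2$.

Finally, the matrix with rows $x^j$ has norm $O(1)$. To see this let $\Gamma_1=X'(I-P_{U_1})X$, which has norm at most $\mu$. At each stage of step 3 we have $X'a_j(U_1\cup N)=\Gamma_1u$, where $u$ is supported on $N\cup\{j\}$ and $\|u\|\le\kappa$. Every added index $i$ therefore has $|(\Gamma_1)_{il}|\ge\gamma'$ for some $l\in N\cup\{j\}$, where $\gamma'>0$ depends only on $\gamma$ and $\kappa$.

Thus $N_j$ lies within bounded distance of $j$ in a graph of bounded degree, and each index belongs to $O(1)$ of the sets $N_j$. The matrix of final vectors $u$ has bounded absolute row and column sums, and the assertion follows.

*Part 2: the sets $\mathcal R_j$.* Under condition A, lemma 3 shows that with high probability every row $W_i$ of $W$ has squared norm at most $C\gamma^2$ on $A_1\cup F$. For small $\gamma$, a crowded $i$ then has $\sum_{l\in S}W_{il}^2\ge\gamma/2$. Since the columns of $W$ have norm at most $\kappa$, there are at most $2\kappa^2s/\gamma$ crowded variables. If $i$ is not crowded, $W_i$ satisfies the bound (10). Also $\|W\|\le\kappa+\kappa^2/\gamma$, and the graph of step 4 has degree at most $\kappa^2/\gamma^2$.

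Let $\mathcal R_j$ contain $x^j$ if $j\notin U_1$. Under condition A, let it also contain $W_i$ for every uncrowded $i$ within distance $D$ of $j$. These sets are $\mathcal F$-measurable and satisfy (4) with $\Lambda=O(1)$. On an $\mathcal F$-measurable event of high probability, all their members satisfy (10).

Put $\delta_1=\delta/\sqrt{\kappa D}$. Call $j$ *undisturbed* at $b$ if
$$|x'(b-b^*)|<\delta_1\sqrt L\quad\text{for all }x\in\mathcal R_j .$$

Under condition B, let $K$ be the set of all variables. Under condition A, let $K$ be the union of those $V\in\mathcal V$ that contain a member of $S$, a neighbour of $S$ or a crowded variable. In both cases $K$ is $\mathcal F$-measurable, $S\subset K$ and $|K|=O(s)$.

*Part 3: undisturbed variables are classified correctly.* We show that, with high probability,
$$|b_j^*-\beta_j|<\tau/2\quad\text{for all }j\in K, \tag{12}$$
and the following hold for every $b$ and every $j$ that is undisturbed at $b$:

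(i) if $j\in K\setminus U$, then $|\tilde\beta_j(b)-\beta_j|<\tau/2$;

(ii) if $j\notin K$, then $j$ is not flagged;

(iii) if $j\in S$, then $j$ is flagged.

Given $\mathcal F$, the variables $b^*_j-\beta_j$ and $\tilde\beta_j(b^*)-\beta_j$ are centred Gaussian. By (9)–(11), their standard deviations are at most $\sigma_1\sqrt{\bar v_j}+C\gamma^{1/4}$. For any fixed $e>0$,
$$\sum_{k\le p}\bar\Phi(\sqrt{2\log k}+e\sqrt L)\le(1+L)p^{-e^2/2}\to0 . \tag{13}$$
Order $K$ by decreasing $\bar v_j$, and apply (13) with $e=\delta/(2\sqrt\kappa)$ together with lemma 4. With high probability all these variables, for $j\in K$, are bounded in absolute value by
$$\sigma_1\{\tau_1^2/4+16\kappa^2\eta L+O(1)\}^{1/2}+C\gamma^{1/4}\sqrt L+\delta\sqrt L .$$
For small $\eta$, and then small $\gamma$, this is at most $\tau_1/2+2\delta\sqrt L$. By (7) and (9), this proves (12) and (i).

Statements (ii) and (iii) need proof only under condition A. For small $\eta$ and $\gamma$, the following four bounds hold together with high probability.

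1. $\|\hat\beta^{\rm LS}_V-\beta_V\|<2\sqrt{\kappa L}$ for all $V\in\mathcal V$. There are $O(p)$ sets, each with failure probability at most $P(\chi_D^2\ge4L)$.
2. $\|P_V\varepsilon_1\|\le\sqrt{2\log k(V)}+2\delta\sqrt L$ for all $V\in\mathcal V$. Only $O(1)$ sets share a value of $k(V)$, so we may sum the $\chi^2$-tails as in (13).
3. For each connected component $V$ of $S$ with $|V|\le D$, the component of $\varepsilon_1$ along $X_V\beta_V$ is at least $-\sqrt{2\log\min\{k(V),s\}}-2\delta\sqrt L$. There are at most $s$ components and their values $k(V)$ are distinct, so $\sum_V1/\min\{k(V),s\}\le L+2$.
4. $|W_i'(b^*-\beta)|\le\delta_1\sqrt L$ for all uncrowded $i$. Given $\mathcal F$, each of these Gaussian variables has variance at most $C\sqrt\gamma$.

Let $j$ be undisturbed, and let $V\in\mathcal V$ contain $j$ and no crowded variable. We have
$$X'Y_1-Wb=G\beta+X'\varepsilon_1-W(b-\beta).$$
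By bound 4 and the choice of $\delta_1$, the last term changes $Z_V(b)$ by at most $2\delta\sqrt L$.

If $j\notin K$, every $V\in\mathcal V$ containing $j$ has no crowded variable and satisfies $\beta_V=(G\beta)_V=0$. Bounds 1 and 2 then rule out (b) and (c) in step 4. This proves (ii).

Now let $j\in S$. If its component in $S$ has more than $D$ elements, it contains a connected set $V\ni j$ of size $D$. Then $\|\beta_V\|\ge\tau\sqrt D\ge4\sqrt{\kappa L}$, and (b) holds by bound 1.

Otherwise let $V$ be that component and put $k=k(V)$. We may assume that $V$ has no crowded variable. Then $(G\beta)_V=\Sigma_{VV}\beta_V-W_{VV}\beta_V$ with $\|W_{VV}\|\le\gamma D$, and $\|X_V\beta_V\|\ge\tau d_{(k)}$. By bound 3,
$$Z_V(b)\ge(1-\kappa\gamma D)\,\tau d_{(k)}-\sqrt{2\log\min(k,s)}-4\delta\sqrt L .$$
By (3) and (7), this is at least $\sqrt{2\log k}+9\delta\sqrt L$ for small $\gamma$. So (c) holds, which proves (iii).

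*Part 4: the error of the penalized fit.* Let $g=X'(Y_1-Xb^*)$, which vanishes on $S^+$. Put
$$E=\{j:|g_j|>\lambda/2\},\qquad B=A\cup E .$$
Given both pilots, $g$ is centred Gaussian with covariance at most $2\mu I$. A $\chi^2$-bound gives
$$P(J\subset E\mid z^{(1)},z^{(2)})\le\{\sqrt2\,e^{-\lambda^2/(32\mu)}\}^{|J|}.$$
Since $A\subset S$ and $E\subset S^c$, it follows that
$$P(J\subset B\mid\mathcal F)\le p^{-c|J|}\quad\text{for all }J. \tag{14}$$
With high probability $\|g\|_\infty\le C\sqrt L$ and $\|z^{(1)}-\beta\|_\infty\le C\sqrt L$. With (12), the latter gives $\tau/2<|b_j^*|\le C\sqrt L$ for $j\in A$.

For any $T\subset U^c$, define
$$m=|A\setminus T|+|E\cap T|,$$
the number of mistakes inside $B$. Let $b$ be the fit of step 5 and put $h=b-b^*$.

To bound $Q(b)$ from above, remove the variables in $A\setminus T$ from $b^*$ and replace their contribution by its projection on $X_U$. The resulting vector is feasible, so
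$$Q(b)-Q(b^*)\le\tfrac12\mu\|b^*_{A\setminus T}\|^2\le CLm .$$

For a lower bound, note that pen is constant beyond $\tau/4$. Convexity of ${\rm pen}(t)+t^2/(4\kappa)$ gives ${\rm pen}(b_j)-{\rm pen}(b_j^*)\ge-h_j^2/(4\kappa)$ for $j\in A$. It also gives ${\rm pen}(h_j)\ge\lambda|h_j|-h_j^2/(4\kappa)$ for $j\notin S^+$. Since $\|Xh\|^2\ge\|h\|^2/\kappa$,
$$Q(b)-Q(b^*)\ge\frac{\|h\|^2}{4\kappa}+\frac\lambda2\sum_{j\notin S^+}|h_j|-C\sqrt{Lm}\,\|h\| .$$
The two bounds give
$$\|h\|^2\le CLm,\qquad\sum_{j\notin S^+}|h_j|\le Cm\sqrt L . \tag{15}$$

The vector $h$ may be dense on $S^+$, so we change coordinates. Put $w_j=(\Sigma h)_j$ for $j\in S^+$ and $w_j=h_j$ otherwise. On $S^+$, the vector $-w$ equals $X'(Y_1-Xb)$. By the optimality of $b$, it vanishes on $U$ and at each $j\in A$ with $|b_j|\ge\tau/4$. Every other $j\in A$ has $|h_j|\ge\tau/4$, and by (15) there are at most $Cm$ of these. Also $Xh\perp X_U$, so $\|\Sigma h\|\le\mu\|h\|$. Therefore
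$$\|w\|^2\le CLm,\qquad\|w\|_1\le Cm\sqrt L . \tag{16}$$

We can recover $h$ from $w$ through
$$Xh=X_{S^+}\Sigma_{S^+S^+}^{-1}w_{S^+}+(I-P_{S^+})\sum_{j\notin S^+}X_jw_j .$$
Thus $h=Hw$, where $H$ depends only on $S^+$ and $\|H\|^2\le\kappa(\kappa+\mu)$.

*Part 5: contraction.* Outside $S^+$ the rows of $H$ are those of the identity. By (10), every $x\in\mathcal R_j$ therefore satisfies
$$\|H'x\|_\infty\le\|x\|_\infty+\|H\|\,\|x_{S^+}\|\le C\gamma^{1/4}.$$
The sets $H'\mathcal R_j$ are $\mathcal F$-measurable and satisfy (4) with $\Lambda=O(1)$.

For $m\ge1$ put $k=\lceil m/2\rceil$. By (16) there is a constant $C_0$, not depending on $\gamma$, such that $w/(C_0\sqrt L)$ has $l_1$-norm and squared length at most $k$. Apply lemma 1 conditionally on $\mathcal F$, with $c$ from (14) and $t=\delta_1/C_0$. Neither of these depends on $\gamma$, so we can choose $\gamma$ with $C\gamma^{1/4}\le\omega$.

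With high probability, simultaneously for all $T$ with $m\ge1$, at most $k-1<m/2$ members of $B$ are then disturbed at $b$. By (i)–(iii), each undisturbed member of $A$ enters the new set $T$, and no undisturbed member of $E$ does. So $m$ is more than halved in each round. If $m=0$, then $b=b^*$ by (15), no variable is disturbed, and $m$ remains 0.

Initially $m\le p$, so the last fit in step 5 is $b^*$. At $b^*$, statements (ii) and (iii) show that the flagged set contains $S$ and is contained in $K$. By (12), step 6 returns $\hat S=S$. This completes the proof.
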